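# A Short Proof of the Optimistic Value Iteration Guarantee for Low-Rank POMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic value iteration (OVI) looks for equilibria of a Partially Observable Markov Game (POMG) by fitting a low-rank model and planning with an elliptical bonus. Its known analysis compares random covariance matrices and passes between learned and true features. We give an elementary proof of its main guarantee, the one that needs no value function oracle. A history determines its own predecessor, and this traps the elliptical bonus between two functions of the visit count, whichever features are learned. One coupling and one harmonic sum then handle Nash, correlated and coarse correlated equilibria together. The proof covers maximum likelihood and spectral representation learning, and lowers the number of episodes from $\tilde O(H^6d^4A^2\varepsilon^{-2})$ to $\tilde O(H^4d^3\varepsilon^{-2})$. A second short argument, also free of matrix concentration, treats $L$-step representations of possibly infinite rank and ordinary low-rank Markov games. We also show that no algorithm attains the dimension-free rate announced for the oracle-based variant.

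## 1 Introduction

In a POMG the players never see the state, so both prediction and play depend on the past. The recent paper [1] proposes to learn a low-rank representation of the transitions between histories and to run OVI on it. Its main result is that oracle-free OVI (OVI-OF) reaches an approximate equilibrium once the representation error is bounded [1, Lemma 5]. With maximum likelihood estimation (MLE) this takes $\tilde O(H^6d^4A^2\varepsilon^{-2}\log(|\mathcal M|/\delta))$ episodes [1, Theorem 6]. Here $H$ is the horizon, $d$ the rank, $A$ the number of joint actions and $\mathcal M$ the model class. Versions for a spectral decomposition representation (SDR) and an $L$-step latent variable representation (LLVR) follow [1, Theorems 7 and 10].

The difficulty is that the features, and with them the bonus, change in every episode. The proof in [1] deals with this through uniform concentration of covariance matrices, two one-step-back inequalities, three optimism and pessimism inductions, a trace estimate and a log-determinant potential. Our proof of the main result needs none of these.

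Table 1: Episodes sufficient for OVI-OF. The first three rows omit $\varepsilon^{-2}\log(|\mathcal M|/\delta)$ and logarithmic factors.

| Setting | Earlier statement | This paper |
|---|---|---|
| Low-rank POMG, MLE | $H^6d^4A^2$ [1] | $H^4d^3$ |
| Low-rank POMG, SDR | $H^6d^4A^2$ [1] | $H^4d^3$ |
| Low-rank Markov game, MLE | $H^6d^4A^2$ [2] | $H^6d^2A(d^2+A)$ |
| LLVR | polynomial [1] | polynomial |

Our contributions are as follows.

- We prove the main result by counting visits (Theorems 4 and 6). For MLE, the algorithm, its on-policy sampling and its parameters are those stated in [1]. The argument is in Appendix A.1.
- Counting is unavailable when histories are compressed into states. For that case we replace covariance concentration by the fact that elliptical widths decrease as data arrive (Theorem 9). The main result does not depend on this part.
- We correct two points of the original statement. If the factorization is required only on consistent pairs of histories, the guarantee holds with one-hot features but fails for arbitrary ones (Proposition 7). The oracle-based rate in [1, Theorem 6] is false (Proposition 8).

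We claim none of the oracle-based rates of [1]. For SDR we use a smaller bonus than [1]. For LLVR we prove the polynomial bound of [1, Theorem 10], but not the finer counts in that paper's Table 1 and appendix. Sections 4 and 5 explain these differences.

### 1.1 Related Work

**Optimism with learned features.** The closest earlier proof is that of Ni et al. [2] for low-rank Markov games, which [1] adapts. It builds on REP-UCB [3] and FLAMBE [4], and covariance concentration remains in use in recent work [5]. Extensions to decodable POMDPs appear in [6, 7], following [8]. Section 5 keeps the step-back idea of this line of work and borrows the dummy initial steps of [6]. A potential lemma and scalar concentration over a finite feature class also appear in [9]. Huang and Cheng [10] obtain near-optimal single-agent rates with a different bonus and a volume argument. Our aim is a short proof for the given algorithm, not an optimal rate.

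**Tabular arguments.** Lee and Oh [11] showed that transitions with small supports force a large feature dimension. The rank bound in Lemma 3 is an instance of this, and we add the two-sided estimate of the bonus. The simulation lemma and the division into known and unknown states come from [12, 13]. Sums over visit counts are standard [14], as is selecting a policy by its optimistic-pessimistic gap [15]. The likelihood argument is classical [4, 16], and SDR is due to [17].

## 2 Background

Consider a POMG with steps $h=0,\dots,H$, where $H\ge1$. It has finite observation sets and a joint action set $\mathcal A$ of size $A\ge2$. Let $\mathcal T_h$ be the set of valid joint histories $\tau_h=(\boldsymbol o_0,\boldsymbol a_0,\dots,\boldsymbol o_h)$. We call $z_h=(\tau_h,\boldsymbol a_h)\in\mathcal Z_h=\mathcal T_h\times\mathcal A$ a *pair*. Integrating out the hidden state gives a kernel $P_h(\cdot\mid z)$ supported on the histories that extend $z$. The initial law and the rewards $r_{h,i}(z_h)\in[0,1]$ are known.

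As in the algorithm of [1], a policy $\pi$ maps joint histories to distributions on $\mathcal A$. Player $i$ has value $v_i^\pi=\mathbb E^\pi\sum_h r_{h,i}(z_h)$.

For Nash equilibrium (NE) and coarse correlated equilibrium (CCE), a *deviation* replaces player $i$'s action by one chosen from the joint history. For correlated equilibrium (CE), the choice may also depend on the action recommended to that player. Put

$$\operatorname{Gap}(\pi)=\max_i\ \max_{\text{deviations }\pi'\text{ of }i}\ \big(v_i^{\pi'}-v_i^\pi\big).$$

A policy is an $\varepsilon$-approximate equilibrium if its gap is at most $\varepsilon$. For NE it must also be a product policy.

**Definition 1** (low-rank POMG). *A POMG has rank $d$ if, for $h=0,\dots,H$, there are maps $\phi_h,\mu_h$ into $\mathbb R^d$ such that*

$$P_h(\tau'\mid z)=\langle\phi_h(z),\mu_h(\tau')\rangle\qquad(z\in\mathcal Z_h,\ \tau'\in\mathcal T_{h+1}),\tag{1}$$

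*with $\|\phi_h(z)\|\le1$ and $\|\sum_{\tau'}g(\tau')\mu_h(\tau')\|\le\sqrt d$ for every $[0,1]$-valued $g$.*

This is the form used by the proof in [1, Lemmas 15 and 16]. Definition 4 of [1] asks for (1) only when $\tau'$ extends $z$. We treat that reading in Proposition 7.

At each step the learner has at most $|\mathcal M|$ candidate kernels with their features. Each is supported on extensions and satisfies Definition 1, and one of them is the truth. Throughout, $0<\delta\le1/3$.

## 3 Optimistic Value Iteration with a Given Representation

### 3.1 The Algorithm

**Algorithm 1** (OVI-OF [1]). Let $\pi^0$ be uniform. For $n=1,\dots,N$:

1. Play one episode with $\pi^{n-1}$. Adding its step-$h$ transition to the earlier ones gives the dataset $\mathcal D_h^n$.
2. For each $h<H$, learn a candidate $(\hat P_{n,h},\hat\phi_{n,h})$ from $\mathcal D_h^n$. Define the width and the bonus by
$$w_{n,h}(z)=\|\hat\phi_{n,h}(z)\|_{\Sigma_{n,h}^{-1}},\qquad b_{n,h}=\min\{\alpha_nw_{n,h},H\},$$
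where $\Sigma_{n,h}=\lambda I+\sum_{z\in\mathcal D_h^n}\hat\phi_{n,h}(z)\hat\phi_{n,h}(z)^\top$.
3. Run backward induction in $\hat P_n$ with rewards $r_i+b_n$, choosing an NE, CCE or CE of each stage game. This gives $\pi^n$.
4. Let $\overline v_i^n$ and $\underline v_i^n$ be the values of $\pi^n$ in $\hat P_n$ with rewards $r_i+b_n$ and $r_i-b_n$. Set $\Delta^n=\max_i(\overline v_i^n-\underline v_i^n)$.

Return the policy $\hat\pi=\pi^n$ with the smallest $\Delta^n$.

In [1] the bonus of $z_h$ is paid at step $h+1$. This changes neither $\pi^n$ nor $\Delta^n$.

Let $f_{n,h}(z)$ be the total variation distance between $\hat P_{n,h}(\cdot\mid z)$ and $P_h(\cdot\mid z)$. The representation error is *bounded by $\beta$* if

$$\sum_{z\in\mathcal D_h^n}f_{n,h}(z)^2\le\beta\qquad\text{for all }n\le N,\ h<H.\tag{2}$$

Thus $\beta$ plays the role of $n\zeta_n$ in [1].

### 3.2 The Guarantee

Write $\hat{\mathbb E}_n^\pi$ and $\hat v_{n,i}^\pi$ for expectations and values in $\hat P_n$. Let $W_n(\pi)=\hat{\mathbb E}_n^\pi\sum_hb_{n,h}(z_h)$ be the expected total bonus. The first lemma contains all the game theory we need.

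**Lemma 2** (certificate). *Suppose that*

$$|\hat v_{n,i}^\pi-v_i^\pi|\le W_n(\pi)\quad\text{for all }\pi\text{ and }i.\tag{3}$$

*Then $\operatorname{Gap}(\pi^n)\le\Delta^n=2W_n(\pi^n)$.*

The second lemma removes the features from the problem. Let $c_n(z)$ be the number of visits to $z$ in the first $n$ episodes.

**Lemma 3** (widths are counts). *In a rank-$d$ POMG, $|\mathcal Z_h|\le d$ for all $h$. In particular $A\le d$ and $H^2\le d$. Whichever candidate is learned,*

$$\frac1{c_n(z)+\lambda d}\le w_{n,h}(z)^2\le\frac1{c_n(z)+\lambda}.$$

**Theorem 4** (PAC guarantee of OVI-OF). *Let $\lambda\ge\log(H/\delta)$ and $\max\{2\lambda d,2H^2\beta\}\le\alpha_n^2\le\alpha^2$ for all $n$. Outside an event of probability $\delta$, the error bound (2) implies*

$$\operatorname{Gap}(\hat\pi)\le8H^2\alpha\sqrt{\frac{d\log(eN)}N}$$

*for each of NE, CCE and CE.*

The proofs are in Appendix A.1.

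## 4 Instantiations for Low-Rank POMGs

### 4.1 MLE and SDR

Sums here run over the transitions $(z,\tau')$ in $\mathcal D_h^n$. MLE chooses a candidate $Q$ that maximizes $\sum\log Q(\tau'\mid z)$. SDR chooses one that minimizes

$$\sum\big(\|Q(\cdot\mid z)\|_2^2-2Q(\tau'\mid z)\big).$$

Equation (5) of [1] is this least-squares objective rewritten for whitened features.

**Lemma 5** (representation errors). *With probability at least $1-\delta$, (2) holds with $\beta=2\log(H|\mathcal M|/\delta)$ for MLE, and with $\beta=2d\log(H|\mathcal M|/\delta)$ for SDR.*

**Theorem 6** (PAC guarantee of OVI-OF-MLE and OVI-OF-SDR). *Fix a constant $c\ge2$ and run Algorithm 1 with either learner and with*

$$\zeta_n=\frac{\log(Hn|\mathcal M|/\delta)}n,\qquad\lambda=d\log\frac{NH|\mathcal M|}\delta,\qquad\alpha_n=c\sqrt{\lambda d+nA\zeta_n}.$$

*Then $N=\tilde O(H^4d^3\varepsilon^{-2}\log(|\mathcal M|/\delta))$ episodes suffice for $\hat\pi$ to be an $\varepsilon$-approximate NE, CCE or CE with probability at least $1-2\delta$.*

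These are the parameters of [1, Theorem 6]. Lemmas 17–20 of [1] multiply $\alpha_n$ by $H$. For that choice Theorem 4 gives $H^6d^3$, still within the announced bound.

For SDR, [1] multiplies $\alpha_n$ by $Hd$ and adds an integrability assumption. Neither is needed. If the factor $Hd$ is kept, our bound becomes $H^6d^5$, while the estimate in the proof of [1, Lemma 20] would give $d^6$.

### 4.2 Limits of the Statement

Call a factorization *partial* if (1) is required only when $\tau'$ extends $z$, with the same norm bounds.

**Proposition 7** (partial factorizations).

*(a) If the candidates have partial factorizations of rank $d$, then they satisfy Definition 1 with rank $4d$ and one-hot features. Theorem 6 therefore holds for them with these features.*

*(b) With the given partial features, Algorithm 1 can return a policy of gap $1/2$ with probability at least $1/2$, for all $N$, $\lambda$ and $\alpha_n$.*

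For the oracle-based variant, [1, Theorem 6] announces $\tilde O(\varepsilon^{-2}\log(H|\mathcal M|/\delta\varepsilon))$ episodes. On the following class that would be polylogarithmic in $K$.

**Proposition 8** (no dimension-free rate). *For each $K\ge2$ there is a class of $K$ one-player POMGs with $H=1$, $A=K$ and $d=2K^2$ that has the following property. Any algorithm that achieves gap at most $1/2$ with probability at least $1/2$ on every member needs $N\ge K/2-2$ episodes.*

A planning oracle is still compatible with our upper bounds. They hold unchanged if the oracle supplies $\Delta^n$ and any equilibrium $\pi^n$ of the game $(\hat P_n,r+b_n)$. The proofs for this section are in Appendix A.2.

## 5 L-Step Representations and Infinite Rank

Lemma 3 shows that a game of low rank on full histories has few histories. We now allow compressed states, whose number the rank does not bound.

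### 5.1 L-Step Linearity

Let $x_h$ be a function of the history, such as its last $L$ steps, and now put $z_h=(x_h,\boldsymbol a_h)$. The game and the candidates are Markov in $x_h$, and rewards are functions of $z_h$. For a model $Q$, steps $j\le t$ and $g:\mathcal Z_t\to[0,1]$, define

$$(S_j^Qg)(z)=\max_\pi\mathbb E_Q^\pi[g(z_t)\mid z_j=z].$$

**Assumption 1.** *Fix $1\le L\le H$. All features lie in a convex subset $\mathcal K$ of the unit ball of a Hilbert space. Let $Q$ be the truth or any model the learner can return. For every $L\le h\le H$ and $g:\mathcal Z_h\to[0,1]$, there is $\theta$ with $\|\theta\|\le B$ and $S_{h-L}^Qg=\langle\phi_{h-L}^Q,\theta\rangle$.*

Maximizing over policies makes this a statement about one function, so the proof needs no moment-matching policy.

Add dummy steps $h<0$, each with a single pair, zero error and feature $e$, where $e$ is any fixed step-$0$ feature vector. Taking $g=1$ shows that $\|e\|\ge1/B$. Every constant in $[0,1]$ therefore equals $\langle e,\theta\rangle$ for some $\|\theta\|\le B$, and Assumption 1 extends to all $h\le H$.

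Let $\Gamma\ge1$ satisfy, for all $u_1,\dots,u_N\in\mathcal K$,

$$\sum_{n\le N}\|u_n\|^2_{(\lambda I+\sum_{k<n}u_ku_k^\top)^{-1}}\le\Gamma.\tag{4}$$

### 5.2 OVI with L-Step Exploration

We make explicit the uniform actions presupposed by the analysis in [1, Appendix E.4]. Let $J=\{-L,\dots,H-L\}$. In round $n$, for each $j\in J$, draw an independent trajectory that follows $\pi^{n-1}$ through step $j-L$ and then acts uniformly. Call its step-$j$ pair $y_j^n$, and give the learner its transitions at those steps $j,\dots,j+L$ that lie in $[0,H-1]$.

For $j\in J$, build $\Sigma_{n,j}$ and $b_{n,j}$ from $y_j^1,\dots,y_j^n$. The total bonus is $\sum_{j\in J}b_{n,j}$, and the rest of Algorithm 1 is unchanged. As in [2], $N$ counts rounds. Each round uses $H+1$ trajectories.

**Theorem 9** (PAC guarantee of $L$-step OVI-OF). *Let Assumption 1 hold and put $\iota=\log((H+1)(L+3)|\mathcal M|/\delta)$. Take $\lambda\ge\iota$ and $\alpha_n=\alpha$ with*

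$$\alpha^2\ge H^2\big(\lambda B^2+24A^L(\beta+\iota)\big).$$

*Outside an event of probability $\delta$, the error bound (2) implies $\operatorname{Gap}(\hat\pi)\le13H^2\alpha\Gamma\sqrt{A^L/N}$.*

The LLVR model of [1] has a latent variable with conditional density $p(\cdot\mid z_j)$, and a kernel with eigenvalues $1\ge\nu_1\ge\nu_2\ge\cdots$ and reproducing kernel Hilbert space $\mathcal H$. We use its hypotheses as [1] does, for the true and the learned models [1, equation (16), Assumptions 2–5]:

- $\|p(\cdot\mid z_j)\|_{\mathcal H}\le1$.
- For each Markov policy $\pi$ and $[0,1]$-valued $g$, we have $\mathbb E^\pi[g(x_{j+L})\mid z_j]=\langle p(\cdot\mid z_j),v\rangle_{L_2}$ for some $v$ with $\|v\|_{\mathcal H}\le C$.
- The class is realizable, and the variational family contains the exact posteriors.
- The spectrum is finite, or $\nu_i\le C_1e^{-C_2i^\kappa}$ with $\kappa>0$, or $\nu_i\le C_0i^{-\kappa}$ with $\kappa>1$.

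**Corollary 10** (PAC guarantees for Markov games and LLVR). *With suitable parameters, the following numbers of rounds give an $\varepsilon$-approximate NE, CCE or CE with probability at least $1-2\delta$.*

*(a) Suppose Definition 1 holds with states in place of histories. Then MLE needs $\tilde O(H^6d^2A(d^2+A)\varepsilon^{-2}\log(|\mathcal M|/\delta))$ rounds.*

*(b) LLVR needs $\tilde O(H^6A^L(C^2+A^L)\varepsilon^{-2}\log(|\mathcal M|/\delta))$ rounds for a finite or exponentially decaying spectrum, and at most the cube of this for polynomial decay. The hidden factors depend on the kernel.*

Part (b) has the factor $A^{2L}$, as does [6]. Table 1 of [1] lists $A^L$. That count rests on [1, Lemma 39], which leaves the factor $\alpha_n^2$ out of the second moment of the bonus. The proofs for this section are in Appendix B.

## 6 Conclusion

On full histories, a learned elliptical bonus is controlled by visit counts, and the guarantee of OVI-OF follows from a coupling and a harmonic sum. On compressed states, monotonicity of the widths takes the place of covariance concentration. In both cases one inequality, (3), serves all three notions of equilibrium.

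## References

[1] *Optimistic Value Iteration with Representation Learning for Low-Rank POMGs.* Manuscript.

[2] C. Ni, Y. Song, X. Zhang, C. Jin, M. Wang. Representation learning for general-sum low-rank Markov games. arXiv:2210.16976.

[3] M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR 2022.

[4] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS 2020.

[5] C. Zhou, C. Zhang, W. Bai, H. Zhao, H. Qian. Primal-dual representation learning for low-rank constrained MDPs. arXiv:2610.30756.

[6] J. Guo, Z. Li, H. Wang, M. Wang, Z. Yang, X. Zhang. Provably efficient representation learning with tractable planning in low-rank POMDP. ICML 2023.

[7] H. Zhang, T. Ren, C. Xiao, D. Schuurmans, B. Dai. Provable representation with efficient planning for partially observable reinforcement learning. ICML 2024.

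[8] Y. Efroni, C. Jin, A. Krishnamurthy, S. Miryoosefi. Provable reinforcement learning with a short-term memory. ICML 2022.

[9] R. Huang, D. Li, Y. Liang, J. Yang. Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242.

[10] R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.

[11] J. Lee, M. Oh. Demystifying linear MDPs and novel dynamics aggregation framework. ICLR 2024.

[12] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[13] R. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 2002.

[14] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.

[15] Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML 2021.

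[16] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2006.

[17] T. Ren, T. Zhang, L. Lee, J. Gonzalez, D. Schuurmans, B. Dai. Spectral decomposition representation for reinforcement learning. ICLR 2023.

## A Analysis for Low-Rank POMGs

We use two standard facts, a coupling (Lemma 11) and a scalar martingale bound (Lemma 12). Both are proved in Appendix C.

### A.1 Proof of Sec. 3

**Proof of Lemma 2.** We have $\overline v_i^n=\hat v_{n,i}^{\pi^n}+W_n(\pi^n)$ and $\underline v_i^n=\hat v_{n,i}^{\pi^n}-W_n(\pi^n)$, so $\Delta^n=2W_n(\pi^n)$.

Backward induction makes $\pi^n$ an exact equilibrium of $(\hat P_n,r+b_n)$. Indeed, a deviation that gains nothing from step $h+1$ on gains nothing from step $h$ on, by the stage equilibrium condition. Hence every deviation $\pi'$ of player $i$ satisfies

$$v_i^{\pi'}\le\hat v_{n,i}^{\pi'}+W_n(\pi')\le\hat v_{n,i}^{\pi^n}+W_n(\pi^n)\le v_i^{\pi^n}+2W_n(\pi^n).\qquad\square$$

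**Proof of Lemma 3.** Take any candidate $(\phi,\mu)$ at step $h$, and let $\theta_z$ be the sum of $\mu(\tau')$ over the histories $\tau'$ that extend $z$. A history extends only one pair of $\mathcal Z_h$, so

$$\langle\phi(z'),\theta_z\rangle=\mathbf 1\{z'=z\},\qquad\|\theta_z\|^2\le d.$$

The vectors $\phi(z)$ are therefore linearly independent, and $|\mathcal Z_h|\le d$. Every pair has an extension, so $d\ge|\mathcal Z_H|\ge A^{H+1}\ge\max\{A,H^2\}$.

Now take the learned candidate and drop the indices. By Cauchy–Schwarz,

$$1=\langle\phi(z),\theta_z\rangle^2\le w(z)^2\,\theta_z^\top\Sigma\theta_z\le w(z)^2\,(c(z)+\lambda d).$$

For the upper bound, $\|\phi(z)\|\le1$ gives $\Sigma\succeq(c(z)+\lambda)\phi(z)\phi(z)^\top$. Evaluating both quadratic forms at $\Sigma^{-1}\phi(z)$ gives $w(z)^2\ge(c(z)+\lambda)w(z)^4$. $\square$

**Proof of Theorem 4.** We use (2) only through its consequence $c_n(z)f_{n,h}(z)^2\le\beta$.

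*Step 1: the bonus covers the error.* Fix $n$ and drop the indices. Call $z$ *known* if $c(z)\ge\lambda d$. The lower bound in Lemma 3 gives two cases.

- If $z$ is known, then $\alpha_nw(z)\ge\alpha_n/\sqrt{2c(z)}\ge H\sqrt{\beta/c(z)}$, so $b(z)\ge Hf(z)$.
- If $z$ is unknown, then $\alpha_nw(z)\ge\alpha_n/\sqrt{2\lambda d}\ge1$, so $b(z)\ge1$.

An episode that visits a pair visits all its prefixes. So every pair that follows an unknown pair is unknown.

Couple the true and learned trajectories of a policy $\pi$ as in Lemma 11. Their returns differ only if they split, and by at most $H-h$ if they split on leaving $z_h$. Splits at known pairs contribute at most

$$\hat{\mathbb E}^\pi\sum_{h:\,z_h\text{ known}}Hf(z_h)\le\hat{\mathbb E}^\pi\sum_{h:\,z_h\text{ known}}b(z_h).$$

If the split is at an unknown $z_h$, the learned trajectory has the $H-h$ unknown pairs $z_h,\dots,z_{H-1}$. Their bonuses sum to at least $H-h$, which covers the difference in returns. Adding the two contributions proves (3).

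*Step 2: the gap in terms of counts.* Put $s_n(z)=(c_n(z)+\lambda)^{-1/2}$. Lemma 3 gives $b_{n,h}\le\alpha s_n$. Since $f_{n,h}\le1$ and $H^2\le d$,

$$f_{n,h}\le\sqrt{\beta+\lambda}\;s_n\le(\alpha/H)\,s_n.$$

The total bonus lies in $[0,H^2]$, so Lemma 11 gives

$$\Delta^n=2W_n(\pi^n)\le2\sum_{h<H}\mathbb E^{\pi^n}\big[b_{n,h}+H^2f_{n,h}\big]\le4H\alpha\sum_{h<H}\mathbb E^{\pi^n}s_n(z_h).\tag{5}$$

*Step 3: counting.* Let $z_h^{n+1}$ be the step-$h$ pair of the episode played with $\pi^n$. For $n=N$, imagine one more episode. The $m$-th occurrence of a given pair in this sequence has $s_n^2\le1/m$, and there are at most $d$ pairs. Hence

$$\sum_{n\le N}s_n(z_h^{n+1})^2\le d\log(eN).$$

Apply Lemma 12 to $\lambda s_n(z_h^{n+1})^2\in[0,1]$. With probability at least $1-\delta$, for all $h<H$,

$$\sum_{n\le N}\mathbb E^{\pi^n}s_n(z_h)^2\le2d\log(eN)+\frac{2\log(H/\delta)}\lambda\le4d\log(eN).$$

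Summing (5) and using Cauchy–Schwarz gives $\sum_n\Delta^n\le8H^2\alpha\sqrt{Nd\log(eN)}$. By Step 1 and Lemma 2, $\operatorname{Gap}(\hat\pi)\le\min_n\Delta^n\le\frac1N\sum_n\Delta^n$. $\square$

### A.2 Proof of Sec. 4

**Proof of Lemma 5.** Fix a step and a candidate $Q$. Condition on the past and on the current pair $z$. Write $P,Q$ for the two laws of the next observation $y$, and $f$ for their total variation distance.

*MLE.* Let $\sigma=\sum_y\sqrt{P(y)Q(y)}$. Cauchy–Schwarz applied to $|P-Q|=|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$ gives $f^2\le1-\sigma^2$. Therefore

$$\mathbb E\sqrt{Q(y)/P(y)}=\sigma\le e^{-f^2/2}.$$

The product of $e^{f^2/2}\sqrt{Q(y)/P(y)}$ over the data is thus a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ it stays below $H|\mathcal M|/\delta$ for all steps, candidates and times. The maximizer has likelihood ratio at least $1$, so it satisfies $\sum f^2\le2\log(H|\mathcal M|/\delta)$.

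*SDR.* Let $D=Q-P$. The loss of $Q$ minus that of $P$ on this sample is

$$\ell=\|D\|_2^2-2\big(D(y)-\mathbb ED(y)\big).$$

Since $|D(y)|\le\|D\|_2$, Hoeffding's lemma gives $\mathbb Ee^{-\ell/4}\le e^{-\|D\|_2^2/8}$. The minimizer has $\sum\ell\le0$, so the same argument yields $\sum\|D\|_2^2\le8\log(H|\mathcal M|/\delta)$. Finally $f^2\le\frac14|\mathcal T_{h+1}|\,\|D\|_2^2\le\frac d4\|D\|_2^2$ by Lemma 3. $\square$

**Proof of Theorem 6.** For both learners, Lemma 5 gives $\beta\le2\lambda$. Since $H^2\le d$, we have $2H^2\beta\le4\lambda d\le\alpha_n^2$. Since $A\le d$, we also have $\alpha_n^2\le2c^2\lambda d$. Theorem 4 now gives

$$\operatorname{Gap}(\hat\pi)=O\Big(H^2d^{3/2}\sqrt{\log(NH|\mathcal M|/\delta)\log(eN)/N}\Big).\qquad\square$$

**Proof of Proposition 7.** (a) Define $\theta_z$ as in Lemma 3. We still have $\langle\phi(z),\theta_z\rangle=1$, so $\|\theta_z\|\ge1$. The normalization gives $\|\sum_z\pm\theta_z\|\le2\sqrt d$ for all signs. Averaging the square over the signs gives

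$$|\mathcal Z_h|\le\sum_z\|\theta_z\|^2\le4d.$$

Take $\phi(z)=e_z\in\mathbb R^{4d}$. For a candidate $Q$, put $\mu(\tau')=Q(\tau'\mid z)e_z$, where $z$ is the pair that $\tau'$ extends. These maps satisfy Definition 1 with rank $4d$.

(b) Take one player, $H=1$, one initial observation and actions $\{0,1\}$. The rewards are $r_0=\frac12\mathbf 1\{a_0=0\}$ and $r_1=o_1\in\{0,1\}$. In the true model $o_1=a_0$, and in the only other candidate $o_1=0$. Both have partial factorizations of rank $64$, with $\phi\equiv e_1$ and $\mu(\tau')=Q(\tau'\mid z)e_1$.

With probability $1/2$ the first episode has $a_0=0$. The candidates then tie, and the learner may break ties toward the wrong one. The bonus is the same for all pairs, so every later policy plays $a_0=0$ and the tie persists. Each such policy has gap $1/2$. $\square$

**Proof of Proposition 8.** There is one initial observation. In model $j$, let $o_1=\mathbf 1\{a_0=j\}$, and let the only reward be $o_1$. One-hot features give rank $2K^2$.

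Run the algorithm in the environment where $o_1=0$ always. It tries at most $N$ first actions, and its output gives probability at least $1/2$ to at most two. So some action $j$ is tried or so favoured with probability at most $(N+2)/K$. The run in model $j$ is identical until $j$ is tried. Its success probability is therefore at most $(N+2)/K$. $\square$

## B Analysis for L-Step Representations

**Proof of Theorem 9.** Put $a=\alpha/H$. Let $\mathbb E^U$ denote the true expectation under uniform actions. Over $t-j$ steps, any policy has density at most $A^{t-j}$ with respect to uniform play. So Jensen's inequality gives

$$(S_j^Pg)(z)^2\le A^{t-j}\,\mathbb E^U[g(z_t)^2\mid z_j=z].\tag{6}$$

*Step 1: scalar concentration.* Let $\rho_{k,j}$ be the law of $y_j^k$ given the earlier rounds, and write $\rho_{k,j}(g)$ for the integral of $g$. For a fixed candidate $Q$, let $f_t^Q$ be its error and $w_{k,j}^Q$ its width after $k$ rounds. For each $j\in J$ and each candidate, apply Lemma 12 to the following sequences in $k$:

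- $(f_t^Q)^2$ at step $t$ of the trajectory through $y_j^k$, for $j\le t\le\min\{j+L,H-1\}$, conditioning on the earlier rounds and on $y_j^k$;
- $f_j^Q(y_j^k)^2$ and $\lambda w_{k-1,j}^Q(y_j^k)^2$, conditioning on the earlier rounds only.

There are at most $(H+1)(L+3)|\mathcal M|$ sequences. With probability at least $1-\delta$, all the resulting bounds hold for all $n$ with additive term $2\iota$. We may then take $Q$ to be the candidate chosen in round $n$. By (2),

$$\sum_{k\le n}\mathbb E^U[f_{n,t}^2\mid z_j=y_j^k]\le2(\beta+\iota),\qquad\sum_{k\le n}\rho_{k,j}(f_{n,j}^2)\le2(\beta+\iota).\tag{7}$$

For fixed features, widths decrease as data are added. So $w_{n,j}\le w_{k-1,j}^Q$ for $k\le n$, and (4) gives

$$\sum_{k\le n}\rho_{k,j}(w_{n,j}^2)\le2\sum_{k\le n}w_{k-1,j}^Q(y_j^k)^2+\frac{2\iota}\lambda\le4\Gamma.\tag{8}$$

*Step 2: the bonus covers the error.* Fix $n$ and $0\le h<H$, and let $j=h-L$. By Assumption 1,

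$$q:=S_j^{\hat P_n}f_{n,h}=\langle\hat\phi_{n,j},\theta\rangle,\qquad\|\theta\|\le B.$$

Lemma 11, started at step $j$, gives $q\le\sum_{t=j}^hS_j^Pf_{n,t}$. By the triangle inequality, (6) and (7),

$$\Big(\sum_{k\le n}q(y_j^k)^2\Big)^{1/2}\le\sum_{s=0}^L\sqrt{2A^s(\beta+\iota)}\le\sqrt{24A^L(\beta+\iota)},$$

where the last step uses $A\ge2$. Hence $\theta^\top\Sigma_{n,j}\theta\le a^2$. Cauchy–Schwarz and $q\le1$ give $Hq\le b_{n,j}$.

It follows that $H\hat{\mathbb E}_n^\pi f_{n,h}\le\hat{\mathbb E}_n^\pi b_{n,h-L}$ for every $\pi$. Summing over $h$ and applying Lemma 11 to the rewards of steps $1,\dots,H$ proves (3). The step-$0$ reward has the same law in both models.

*Step 3: summation.* Fix $j\in J$. Suppose that functions $g_n:\mathcal Z_j\to[0,1]$ satisfy $\sum_{k\le n}\rho_{k,j}(g_n^2)\le R$ for all $n\le N$. We claim that

$$\sum_{n\le N}\mathbb E^{\pi^n}g_n(z_j)\le\sqrt{N\Gamma(\lambda B^2+A^LR)}.\tag{9}$$

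Write $S_{j-L}^Pg_n=\langle\phi_{j-L}^P,\theta_n\rangle$ with $\|\theta_n\|\le B$, and let $u_n=\mathbb E^{\pi^n}\phi_{j-L}^P(z_{j-L})\in\mathcal K$. Then $\mathbb E^{\pi^n}g_n\le\langle u_n,\theta_n\rangle$. For $k<n$, Jensen's inequality and (6) give $\langle u_k,\theta_n\rangle^2\le A^L\rho_{k+1,j}(g_n^2)$. With $\Lambda_n=\lambda I+\sum_{1\le k<n}u_ku_k^\top$, it follows that

$$\langle u_n,\theta_n\rangle\le\|u_n\|_{\Lambda_n^{-1}}\sqrt{\lambda B^2+A^LR}.$$

Cauchy–Schwarz over $n$ and (4) prove (9).

By (8), we may take $g_n=b_{n,j}/H$ and $R=4a^2\Gamma$, which makes the right side of (9) at most $a\Gamma\sqrt{5NA^L}$. By (7), we may take $g_n=f_{n,j}$ and $R=2(\beta+\iota)$, which makes it at most $a\sqrt{N\Gamma}$. The bonuses at dummy steps are constants, and the others sum to at most $H^2$. So, as in (5),

$$\sum_n\Delta^n\le2(H+1)\Big(Ha\Gamma\sqrt{5NA^L}+H^2a\sqrt{N\Gamma}\Big)\le13H^2\alpha\Gamma\sqrt{NA^L}.$$

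Lemma 2, whose proof applies unchanged, finishes the argument. $\square$

**Proof of Corollary 10.** In both parts, take the smallest $\alpha$ that Theorem 9 allows.

(a) We have

$$S_{h-1}^Qg=\Big\langle\phi_{h-1}^Q,\ \sum_x\mu_{h-1}^Q(x)\max_{\boldsymbol a}g(x,\boldsymbol a)\Big\rangle.$$

So Assumption 1 holds with $L=1$ and $B=\sqrt d$. Lemma 13 gives $\Gamma=2d\log(1+N)$. The MLE part of Lemma 5 did not use the structure of histories, so $\beta\le2\iota$. With $\lambda=d\iota$ we get $\alpha^2=O(H^2(d^2+A)\iota)$, and Theorem 9 gives the claim.

(b) Let $T$ be the integral operator of the kernel, and put $\phi(z)=T^{1/2}p(\cdot\mid z)$. The width of $\phi$ with regularizer $\lambda I$ equals the width of $p$ with regularizer $\lambda T^{-1}$, which is the one analysed in [1, Appendix E.4].

Dynamic programming gives one Markov policy that attains $S_{h-L}^Qg$ at every starting pair. Apply the second LLVR hypothesis to this policy and to $\max_{\boldsymbol a}g(\cdot,\boldsymbol a)$. This gives Assumption 1 with $\theta=T^{-1/2}v$ and $B=C$.

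In the eigenbasis of $T$, the features lie in the convex set $\mathcal K=\{u:\sum_iu_i^2/\nu_i^2\le1\}$. By Lemma 13, for any $m\ge1$ we may take

$$\Gamma=2m\log(1+N)+2N\nu_{m+1}^2.$$

This is polylogarithmic in $N$ for a finite or exponentially decaying spectrum and a suitable $m$. For polynomial decay, $m=\lceil N^{1/3}\rceil$ gives $\Gamma=\tilde O(N^{1/3})$.

LLVR maximizes the evidence lower bound for a block of observations following $z_h$. This bound equals the log-likelihood at the exact posterior, so LLVR is MLE for the block. The actions within the block are always uniform, so its conditional law is the same for all samples. The proof of Lemma 5 bounds the total variation distance between block laws, and that distance dominates $f_{n,h}$. Thus $\beta\le2\iota$ again. With $\lambda=\iota$, Theorem 9 gives

$$\operatorname{Gap}(\hat\pi)\le13H^3\Gamma\sqrt{A^L(C^2+72A^L)\,\iota/N},$$

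and solving for $N$ proves the claim. $\square$

## C Technical Lemmas

We use two textbook inequalities. *Ville's inequality:* a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$. *Hoeffding's lemma:* a centred variable $X$ with values in an interval of length $R$ has $\mathbb Ee^X\le e^{R^2/8}$.

**Lemma 11** (coupling). *Fix a policy and two models with a common start, and let $f_h$ be the total variation distance between their step-$h$ kernels. The two trajectories can be coupled so that they agree until they split. They split on leaving $z_h=z$ with probability at most $f_h(z)\Pr(z_h=z)$, where $\Pr$ may refer to either model.*

*Hence, if $G$ depends on the trajectory through step $t$ and takes values in an interval of length $R$, its two expectations differ by at most $R\sum_{h<t}\mathbb Ef_h(z_h)$. Again $\mathbb E$ may refer to either model.*

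*Proof.* While the trajectories agree, give them the same action and couple their transitions maximally. At a common pair $z$ they then split with probability $f_h(z)$. The event that they reach $z$ together is contained in the event that either given one does. Without a split before step $t$, the two values of $G$ agree. $\square$

**Lemma 12** (conditional means). *Let $X_k\in[0,1]$ be adapted to $(\mathcal F_k)$, and put $m_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$. With probability at least $1-\delta$, for all $n$,*

$$\sum_{k\le n}m_k\le2\sum_{k\le n}X_k+2\log(1/\delta).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_k}\mid\mathcal F_{k-1}]\le e^{-m_k/2}$. Apply Ville's inequality to $\exp\sum_{k\le n}(m_k/2-X_k)$. $\square$

The last lemma is the standard elliptical potential bound. Only Corollary 10 uses it.

**Lemma 13** (potential). *Let $\lambda\ge1$ and $m\ge1$. Suppose every $u\in\mathcal K$ has $\|u\|\le1$ and $\sum_{i>m}u_i^2\le\eta$. Then (4) holds with $\Gamma=2m\log(1+N)+2N\eta$.*

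*Proof.* Let $\gamma_n\in[0,1]$ be the $n$-th term of (4), and let $G$ be the Gram matrix of $u_1,\dots,u_N$. The rank-one determinant formula gives $\prod_n(1+\gamma_n)=\det(I+G/\lambda)$. Since $\gamma\le2\log(1+\gamma)$ on $[0,1]$, we get $\sum_n\gamma_n\le2\log\det(I+G)$.

Split $G=G_1+G_2$ according to the first $m$ coordinates and the rest. By concavity of $\log\det$,

$$\log\det(I+G)\le\log\det(I+G_1)+\operatorname{tr}G_2\le m\log(1+N)+N\eta.\qquad\square$$
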